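# Convex Lipschitz Learning: Tikhonov Regularization in a Hilbert Ball is Sub-Gaussian, and its Weak and Strong Universal Consistency Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization with parameter $\lambda$ on $n$ examples is uniformly stable. For convex 1-Lipschitz losses on the unit ball of a Hilbert space, this gives an excess risk bound containing the term $\log(1/\delta)/(\lambda n)$ at confidence $1-\delta$. Uniform stability alone can give nothing better. We introduce a leave-$k$-out property, *cluster stability*, and prove that every strongly convex regularization of such losses has it. There are three consequences. (a) The factor $\log(1/\delta)$ can be replaced by its square root, so the single choice $\lambda=n^{-1/2}$ gives excess risk $O(\sqrt{\log(1/\delta)/n})$ at all confidence levels. (b) With a new lower bound, this determines the worst-case tail of the excess risk, up to constants when $\lambda\ge n^{-1/2}$ or $\lambda\le n^{-1/2-\eta}$ for fixed $\eta>0$, and up to $\sqrt{\log n}$ in between. (c) In infinite dimension, and uniformly over all such losses and distributions, weak and strong consistency are equivalent. Both hold exactly when $\lambda_n\to0$ and $n\lambda_n\to\infty$.

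## 1 Introduction

A guarantee for a learning algorithm can hold on average, with high probability, or almost surely along a growing training set. In the classical theory the distinction matters little. Mukherjee, Niyogi, Poggio and Rifkin [14] characterized consistency of empirical risk minimization (ERM) by leave-one-out stability. They obtained exponential bounds, and the equivalence of weak and strong consistency, from the uniform Glivenko–Cantelli (uGC) property of the loss class. They also observed that the bounds derived directly from stability were suboptimal, and asked whether a different concentration inequality could repair this.

The route through the uGC property is closed in the setting where stability is most needed. Shalev-Shwartz, Shamir, Srebro and Sridharan [17, 18] showed that convex Lipschitz losses on a Hilbert ball need not form a uGC class. ERM can fail on them, while Tikhonov regularization succeeds because it is uniformly stable [4]. They also showed that in general a consistent ERM may fail with polynomially small probability [18].

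It is therefore natural to ask how reliable Tikhonov regularization really is. A sequence of papers [11, 5, 13, 15] has attacked this question by improving the tail bounds implied by uniform stability. That program is now finished: the bound of [15] is optimal among uniformly stable algorithms [8]. For 1-Lipschitz losses on the unit ball, with $t=\ln(1/\delta)$ and $\delta\le1/16$, it gives excess risk of order
$$\lambda+\sqrt{\frac tn}+\frac{t}{\lambda n}.\tag{1}$$
This leaves two questions. The choice $\lambda=n^{-1/2}$ gives $t/\sqrt n$ in (1), instead of the optimal $\sqrt{t/n}$. Must $\lambda$ be tuned to the confidence level? And (1) gives weak consistency when $\lambda_n\to0$ and $n\lambda_n\to\infty$, but almost sure convergence only under a condition such as $n\lambda_n/\ln n\to\infty$. Is there a range of parameters in which the algorithm is weakly but not strongly consistent?

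*The answer to both questions is no.* We prove that (1) can be replaced by
$$\lambda+\sqrt{\frac tn}+\frac1{\lambda n}\sqrt{1+\frac{t}{\ln(e+\kappa)}},\qquad \kappa=\frac1{\lambda\sqrt n}.\tag{2}$$
In the worst case the same expression, with $\ln n$ in place of $\ln(e+\kappa)$ and truncated at 1, is a lower bound. The result is of interest for three reasons.

1. It goes past what uniform stability can prove, for the standard example of a uniformly stable algorithm. It assumes no smoothness, no structure on the loss beyond convexity and the Lipschitz condition, and no bound on the dimension.
2. It establishes the equivalence of weak and strong consistency in a setting without uniform convergence.
3. It identifies the form of stability responsible. Suppose $k$ training points are deleted at random, and condition on any event, however rare. On a substantial part of that event the solutions lie in one ball of radius $O(\sqrt k/(\lambda n))$. The radius does not depend on how rare the event is.

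Section 2 gives definitions and recalls earlier bounds. Section 3 defines cluster stability and proves the upper bound. Section 4 proves the lower bound and characterizes consistency. Section 5 discusses what remains open.

## 2 Background: convex learning and regularization

### 2.1 The learning problem

The hypothesis space $\mathcal H$ is a nonempty closed convex subset of a separable real Hilbert space. A *problem* consists of a probability space $(Z,\mu)$ and a loss $V(f,z)$. Throughout, *we assume that $V(\cdot,z)$ is convex and $L$-Lipschitz for every $z$*, and that $V(f,\cdot)$ is integrable. A convex Lipschitz function on $\mathcal H$ extends to the whole space with the same constant, so we take $V(\cdot,z)$ to be defined everywhere.

The training set $S=(z_1,\dots,z_n)$ is drawn i.i.d. from $\mu$, and $\mu_S$ is its empirical measure. The expected and empirical errors are
$$I[f]=\mathbb E_zV(f,z),\qquad I_S[f]=\frac1n\sum_{i=1}^nV(f,z_i).$$
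The *excess risk* of $f$ is $I[f]-\inf_{\mathcal H}I$. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Regularization

A *$\lambda$-regularizer* is a lower semicontinuous function $\Omega:\mathcal H\to\mathbb R$ such that $\Omega-\frac\lambda2\|\cdot\|^2$ is convex, where $\lambda>0$. Put $J=I+\Omega$ and $J_S=I_S+\Omega$. These have unique minimizers over $\mathcal H$, denoted by $f^*$ and $f_S$. *Tikhonov regularization* is the case $\Omega(f)=\frac\lambda2\|f\|^2$.

### 2.3 Weak and strong consistency

As in [14], universal consistency is meant uniformly in the distribution. Here the supremum also runs over the loss.

**Definition 2.1** *Let $\mathcal H$ be the unit ball of $\ell_2$ and $L=1$. Let $\mathcal E_n$ be the excess risk of Tikhonov regularization with parameter $\lambda_n$ on the first $n$ terms of an i.i.d. sequence. The algorithm is weakly universally consistent if, for every $\varepsilon>0$,*
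$$\lim_{n\to\infty}\ \sup_{\rm problems}\mathbb P\{\mathcal E_n>\varepsilon\}=0 .$$
*It is strongly universally consistent if the same holds with $\sup_{m\ge n}\mathcal E_m$ in place of $\mathcal E_n$.*

### 2.4 What uniform stability gives

Replacing one example moves $f_S$ by at most a constant times
$$\beta=\frac{L}{\lambda n},$$
so the algorithm is uniformly stable with constant $O(L\beta)$ [4, 17]. For losses bounded by $M$, Feldman and Vondrák [11] and Bousquet, Klochkov and Zhivotovskiy [5] bounded the generalization error by $L\beta t+M\sqrt{t/n}$, up to logarithmic factors in $n$. Klochkov and Zhivotovskiy [13] derived fast rates for strongly convex losses.

Nguyen-Cung and Nguyen [15] removed the logarithm in $n$, which yields (1). See also [16] for concentration of stable algorithms in Hilbert space. Dewasurendra [8] constructed uniformly stable algorithms with bounded loss for which the term linear in $t$ is attained.

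As for lower bounds, linear losses show that $L^2/(\lambda n)$ is needed for the regularized risk when the domain is large. On a ball of fixed radius with small $\lambda$, linear losses overfit only by $O(n^{-1/2})$. Nonlinear losses on which ERM overfits were constructed in [17], by Feldman [10], and by Burla and Livni [6]. To our knowledge, none of these gives the order $1/(\lambda n)$ throughout the range $1/n\le\lambda\le n^{-1/2}$.

## 3 Cluster stability and generalization

### 3.1 Probabilistic preliminaries

We write $\mathrm{KL}(Q\|P)$ for relative entropy and use the following standard facts.

- If $Q(A)\ge1/2$, then
$$P(A)\ge\tfrac14\exp(-2\,\mathrm{KL}(Q\|P)).\tag{3}$$
This follows from the data processing bound $\mathrm{KL}(Q\|P)\ge Q(A)\ln(1/P(A))-\ln2$.
- A binomial variable with parameters $k$ and $p$ is at least $\lfloor kp\rfloor$ with probability at least $1/2$ [12].
- Let $G$ be the difference between the average of $n$ i.i.d. vectors of norm at most $L$ and their mean. Then $\mathbb E\|G\|\le L/\sqrt n$, and McDiarmid's inequality gives, for $t\ge1$,
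$$\mathbb P\{\|G\|>3L\sqrt{t/n}\}\le e^{-t}.\tag{4}$$

### 3.2 Cluster stability

Fix a data set $z_1,\dots,z_N$ with $N=n+k$. For a $k$-element set $E\subset\{1,\dots,N\}$, let $f_E$ be the output of the algorithm on the $n$ points outside $E$. Let $U$ be the uniform distribution on such sets $E$.

**Definition 3.1** *A symmetric learning map on $n$ examples is $\beta$-cluster stable if the following holds for every $k\ge1$ and every data set of size $n+k$. For every family $\mathcal A$ of $k$-element sets with $U(\mathcal A)=\alpha>0$, there is $v\in\mathcal H$ with*
$$U\{E\in\mathcal A:\ \|f_E-v\|\le2\beta\sqrt k\}\ \ge\ \alpha^4/4 .$$

The definition involves no data distribution. Leave-one-out stability and the triangle inequality give a radius of order $\beta k$. A variance bound gives the radius $\beta\sqrt k$ when $\alpha$ is close to 1. What is required here is the radius $\beta\sqrt k$ for all $\alpha$.

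### 3.3 Regularization is cluster stable

The first step is to find, inside any rare event, a distribution under which the deletions behave to second order as if they were independent.

**Lemma 3.1** (Decorrelation) *Let $U(\mathcal A)=\alpha>0$. There is a distribution $Q$ supported on $\mathcal A$ such that $\mathrm{KL}(Q\|U)\le2\ln(1/\alpha)$ and, for every Hilbert-valued function $Y$ of $E$ with $\mathbb E_QY=0$,*
$$\sum_{i=1}^N\big\|\mathbb E_Q[\mathbf 1_{i\in E}\,Y]\big\|\le\big(2k\,\mathbb E_Q\|Y\|^2\big)^{1/2}.$$

PROOF: For a distribution $Q$ on $k$-element sets put $m_i=Q\{i\in E\}$, so that $\sum_im_i=k$. Define
$$R(Q)=\sum_im_i\ln\frac{Nm_i}{k}\ \ge0 .$$
The numbers $x_i=Nm_i/k$ have average 1. By Maclaurin's inequality, the measure $U'(E)=U(E)\prod_{i\in E}x_i$ has total mass at most 1. It is positive on the support of $Q$, so
$$0\le\mathrm{KL}(Q\|U')=\mathrm{KL}(Q\|U)-R(Q).$$

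Now let $Q$ minimize the continuous function
$$\Phi(Q)=\mathrm{KL}(Q\|U)-\tfrac12R(Q)$$
over the distributions supported on $\mathcal A$. Comparison with $U(\cdot\mid\mathcal A)$ gives
$$\tfrac12\mathrm{KL}(Q\|U)\le\Phi(Q)\le\ln(1/\alpha),$$
which is the first claim.

Let $y$ be a real function with $\mathbb E_Qy=0$. For small $|s|$, the measure $(1+sy)Q$ is a distribution on $\mathcal A$. The second derivative of $\Phi((1+sy)Q)$ at $s=0$ is therefore nonnegative:
$$\mathbb E_Qy^2-\frac12\sum_{i:\,m_i>0}\frac{(\mathbb E_Q[\mathbf 1_{i\in E}\,y])^2}{m_i}\ \ge0 .$$
Summing over the coordinates of $Y$ in an orthonormal basis gives
$$\sum_{i:\,m_i>0}\frac{\|\mathbb E_Q[\mathbf 1_{i\in E}\,Y]\|^2}{m_i}\le2\,\mathbb E_Q\|Y\|^2 .$$
The second claim follows from the Cauchy–Schwarz inequality and $\sum_im_i=k$. □

**Theorem 3.1** *For every convex $L$-Lipschitz loss and every $\lambda$-regularizer, the map $S\mapsto f_S$ is $\beta$-cluster stable with $\beta=L/(\lambda n)$.*

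PROOF: Given $\mathcal A$, take $Q$ from Lemma 3.1. All expectations below are under $Q$. Put $v=\mathbb Ef_E\in\mathcal H$ and $\sigma^2=\mathbb E\|f_E-v\|^2$.

Since $f_E$ minimizes a $\lambda$-strongly convex function,
$$\frac1n\sum_{i\notin E}\big(V(v,z_i)-V(f_E,z_i)\big)\ \ge\ \Omega(f_E)-\Omega(v)+\frac\lambda2\|f_E-v\|^2 .$$
Strong convexity of $\Omega$ also gives $\mathbb E\,\Omega(f_E)\ge\Omega(v)+\frac\lambda2\sigma^2$. Taking expectations,
$$n\lambda\sigma^2\le\sum_{i=1}^N\mathbb E\big[\mathbf 1_{i\notin E}\big(V(v,z_i)-V(f_E,z_i)\big)\big].\tag{5}$$

If $Q\{i\notin E\}=0$, the $i$-th term vanishes. Otherwise let $v_i=\mathbb E[f_E\mid i\notin E]$. By Jensen's inequality and the Lipschitz condition, the $i$-th term is at most
$$L\,Q\{i\notin E\}\,\|v_i-v\|=L\,\big\|\mathbb E[\mathbf 1_{i\notin E}(f_E-v)]\big\|=L\,\big\|\mathbb E[\mathbf 1_{i\in E}(f_E-v)]\big\| .$$
Lemma 3.1 and (5) now give $n\lambda\sigma^2\le L\sqrt{2k}\,\sigma$, that is, $\sigma^2\le2k\beta^2$.

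By Markov's inequality, the family $\{E\in\mathcal A:\|f_E-v\|\le2\beta\sqrt k\}$ has $Q$-measure at least $1/2$. By (3), its $U$-measure is at least $\frac14e^{-4\ln(1/\alpha)}=\alpha^4/4$. □

REMARKS:

1. The second-order inequality in Lemma 3.1 is a form of spectral independence [3], and $R(Q)\le \mathrm{KL}(Q\|U)$ is entropic independence of the uniform measure [2]. Paying entropy to remove correlations is a known idea; see Eldan [9], and the passage to spread subfamilies in [1].
2. Under the uniform distribution, Soloff, Barber and Willett [19] bound conditional means such as $v_i-v$ to prove stability of bagging. Theorem 3.1 uses a bound of this kind under a conditioned distribution, and feeds it back into the variance through (5).

### 3.4 Cluster stability implies a relative deviation bound

In this subsection the learning map is any measurable $\beta$-cluster stable map. Let $h(f,z)\ge0$ be measurable and 1-Lipschitz in $f$, and write $h_S(z)=h(f_S,z)$. No convexity is needed here.

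**Lemma 3.2** *Let $u>0$, $0<p\le1$ and $\Lambda\ge4e$. Let $k\ge1$ be an integer with $k\le u^2/(16\beta^2)$ and $k\le pn/\Lambda$. Then*
$$\mathbb P_S\Big\{\mu\{h_S>2u\}\ge p\ \text{ and }\ \mu_S\{h_S>u\}\le p/\Lambda\Big\}\le3\Big(\frac{4e}{\Lambda}\Big)^{\lfloor pk\rfloor/4}.$$

PROOF: Put $m=\lfloor pk\rfloor$. We may assume $m\ge1$, and then $pk\le2m$.

Draw $k$ further independent examples. If $S$ lies in the event above, then with probability at least $1/2$, at least $m$ of them satisfy $h_S>2u$.

For the combined data set, let $\mathcal A$ be the family of $k$-element sets $E$ such that

- at least $m$ indices $i\in E$ have $h(f_E,z_i)>2u$, and
- at most $pn/\Lambda$ indices $i\notin E$ have $h(f_E,z_i)>u$.

By exchangeability, the probability in the lemma is at most $2\,\mathbb E\,U(\mathcal A)$. We bound $\alpha=U(\mathcal A)$ for each fixed data set.

Suppose $\alpha>0$. Since $2\beta\sqrt k\le u/2$, cluster stability gives a point $v$ and a family $\mathcal A'\subset\mathcal A$ with $U(\mathcal A')\ge\alpha^4/4$, on which $\|f_E-v\|\le u/2$. Let
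$$W=\{i:\ h(v,z_i)>3u/2\}.$$
For any $E\in\mathcal A'$, every $i\in W$ has $h(f_E,z_i)>u$. Hence $|W|\le k+pn/\Lambda\le2pN/\Lambda$. Also, every $i$ with $h(f_E,z_i)>2u$ lies in $W$, so $|E\cap W|\ge m$.

The set $W$ does not depend on $E$. A union bound therefore gives
$$\frac{\alpha^4}{4}\le\binom km\Big(\frac{|W|}{N}\Big)^m\le\Big(\frac{2epk}{m\Lambda}\Big)^m\le\Big(\frac{4e}{\Lambda}\Big)^m .$$
The lemma follows, since $2\cdot4^{1/4}<3$. □

The number of deleted points can grow like the square of the level $u$. This is what allows us to sum over levels without losing a logarithm.

**Proposition 3.1** *Suppose in addition that $h\le d$. Let $\Lambda\ge600$ and put $b=\frac14\ln(\Lambda/4e)$, so that $b\ge1$. For every integer $s\ge1$, with probability at least $1-16e^{-bs}$,*
$$\mathbb E_\mu h_S\ \le\ 8\Lambda\,\mathbb E_{\mu_S}h_S+48\beta\sqrt s+4d\sqrt{\Lambda s/n}.$$

PROOF: Put $u_j=2^j\cdot8\beta\sqrt s$. If $2u_0\ge d$ there is nothing to prove. Otherwise let $r$ be the largest integer with $2u_r<d$. For $0\le j\le r$ define
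$$s_j=s+\min(j,r-j),\qquad p_j=\max\Big\{\frac{32s_j\beta^2}{u_j^2},\ \sqrt{\frac{2s_j\Lambda}{n}}\Big\}.$$
If $p_j\le1$, let
$$k_j=\Big\lfloor\min\Big\{\frac{u_j^2}{16\beta^2},\ \frac{p_jn}{\Lambda}\Big\}\Big\rfloor .$$
Both entries of the minimum are at least $2s_j/p_j\ge2$, so $p_jk_j\ge s_j$.

Apply Lemma 3.2 with $u=u_j$, $k=k_j$ and $p=2^\ell p_j$, for all $j\le r$ and all integers $\ell\ge0$ with $2^\ell p_j\le1$. In each case $\lfloor pk\rfloor\ge2^\ell s_j\ge s_j+\ell$. The excluded events have total probability at most
$$3\sum_{j,\ell}e^{-b(s_j+\ell)}\le\frac{6e^{-bs}}{(1-e^{-1})^2}\le16e^{-bs}.$$

Outside these events we have, for every $j\le r$,
$$\mu\{h_S>2u_j\}\le p_j+2\Lambda\,\mu_S\{h_S>u_j\}.\tag{6}$$
Indeed, if the left side is at least $p_j$, it lies in $[2^\ell p_j,2^{\ell+1}p_j)$ for some $\ell$, and then $\mu_S\{h_S>u_j\}>2^\ell p_j/\Lambda$.

Since $d\le4u_r$, every $x\in[0,d]$ satisfies
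$$x\le2u_0+2\sum_{j=0}^ru_j\mathbf 1_{x>2u_j},\qquad\sum_{j=0}^ru_j\mathbf 1_{x>u_j}\le2x .$$
Combining these inequalities with (6),
$$\mathbb E_\mu h_S\le2u_0+2\sum_{j=0}^ru_jp_j+8\Lambda\,\mathbb E_{\mu_S}h_S .$$
Finally,
$$\sum_{j=0}^ru_jp_j\le\frac{32\beta^2}{u_0}\sum_{j\ge0}\frac{s+j}{2^j}+u_r\sqrt{\frac{2\Lambda}{n}}\sum_{i\ge0}\frac{\sqrt{s+i}}{2^i}\le16\beta\sqrt s+2d\sqrt{\frac{\Lambda s}{n}} .$$
Here the first series equals $2s+2\le4s$, the second is at most $2\sqrt{s+1}\le2\sqrt{2s}$ by concavity, and $u_r\le d/2$. □

### 3.5 Main result

The factor $8\Lambda$ in Proposition 3.1 is harmless only for a function whose empirical mean is small. We obtain one by subtracting from the loss its tangent at $f^*$. Carmon, Livni and Yehudayoff [7] use the same Bregman decomposition to analyze ERM in finite dimension.

We bound the quantity
$$\Delta_S=\big(I[f_S]-I_S[f_S]\big)-\big(I[f^*]-I_S[f^*]\big)=\big(J[f_S]-J[f^*]\big)+\big(J_S[f^*]-J_S[f_S]\big).$$
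Both terms on the right are nonnegative, so $0\le J[f_S]-J[f^*]\le\Delta_S$.

**Theorem 3.2** *Let $\mathcal H$ have diameter at most $D\le\infty$. Let the loss be convex and $L$-Lipschitz, and let $\Omega$ be a $\lambda$-regularizer. For every $t\ge1$ and $\Lambda\ge600$, with probability at least $1-17e^{-t}$,*
$$\Delta_S\le25\Lambda L\,d\sqrt{\frac tn}+\frac{96L^2}{\lambda n}\sqrt{1+\frac{4t}{\ln(\Lambda/4e)}},\qquad d=\min\Big\{D,\ \frac{6L}{\lambda}\sqrt{\frac tn}\Big\}.$$

PROOF: Set $\Omega=+\infty$ outside $\mathcal H$. Since $I$ is convex and continuous, the sum rule for subdifferentials gives $\bar g\in\partial I(f^*)$ with $-\bar g\in\partial\Omega(f^*)$.

On a separable Hilbert space, every subgradient of an integral of convex $L$-Lipschitz functions is the integral of a measurable selection of subgradients. This is [20, Theorem 1] applied to the directional derivatives. So $\bar g=\mathbb E_zg_z$, with $g_z\in\partial V(f^*,z)$ and $\|g_z\|\le L$. Define
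$$H(f,z)=V(f,z)-V(f^*,z)-\langle g_z,f-f^*\rangle,\qquad G=\frac1n\sum_{i=1}^ng_{z_i}-\bar g .$$
Then $H$ is nonnegative and $2L$-Lipschitz in $f$, and $H(f^*,z)=0$. Write $H_S=H(f_S,\cdot)$.

By strong convexity,
$$\Omega(f_S)-\Omega(f^*)\ge-\langle\bar g,f_S-f^*\rangle+\frac\lambda2\|f_S-f^*\|^2 .$$
Together with $J_S[f_S]\le J_S[f^*]$, this gives
$$\mathbb E_{\mu_S}H_S+\frac\lambda2\|f_S-f^*\|^2\le\|G\|\,\|f_S-f^*\| .$$
By (4), with probability at least $1-e^{-t}$ we therefore have
$$\|G\|\le3L\sqrt{t/n},\qquad\|f_S-f^*\|\le d,\qquad\mathbb E_{\mu_S}H_S\le3Ld\sqrt{t/n}.\tag{7}$$

By Theorem 3.1 we may apply Proposition 3.1 to $h=\min\{H/(2L),d\}$, with $s=\lceil t/b\rceil$. On the event (7) we have $H_S=2Lh_S$. Thus, with probability at least $1-17e^{-t}$, both (7) and the following bound hold:
$$\mathbb E_\mu H_S\le24\Lambda Ld\sqrt{t/n}+96L\beta\sqrt s+8Ld\sqrt{\Lambda s/n}.$$
On the same event,
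$$\Delta_S=\mathbb E_\mu H_S-\mathbb E_{\mu_S}H_S-\langle G,f_S-f^*\rangle\le\mathbb E_\mu H_S+3Ld\sqrt{t/n}.$$
The theorem follows from $s\le1+t/b\le2t$ and $3+8\sqrt{2\Lambda}\le\Lambda$. □

**Theorem 3.3** *Let $\mathcal H$ be contained in the ball of radius $B$ about the origin, and let the loss be convex and $L$-Lipschitz. Put $\kappa=L/(\lambda B\sqrt n)$. For every $\lambda>0$ and $0<\delta<1$, Tikhonov regularization satisfies, with probability at least $1-\delta$,*
$$I[f_S]-\inf_{\mathcal H}I\ \le\ \frac{\lambda B^2}{2}+C\left(LB\sqrt{\frac{\ln(2/\delta)}{n}}+\frac{L^2}{\lambda n}\sqrt{1+\frac{\ln(2/\delta)}{\ln(e+\kappa)}}\ \right).$$
*In particular, the choice $\lambda=L/(B\sqrt n)$, which does not depend on $\delta$, gives excess risk at most $CLB\sqrt{\ln(2/\delta)/n}$.*

PROOF: Apply Theorem 3.2 with $D=2B$, $t=\ln(17/\delta)$ and $\Lambda=600\sqrt{1+\kappa}$. Then $\ln(\Lambda/4e)\ge\frac12\ln(e+\kappa)$, which handles the second term of that theorem. For the first term, use
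$$\sqrt{1+\kappa}\le C\Big(1+\frac{\kappa}{\sqrt{\ln(e+\kappa)}}\Big),\qquad\frac{\kappa LB}{\sqrt n}=\frac{L^2}{\lambda n}.$$
It remains to note that $I[f_S]\le J[f^*]+\Delta_S\le I[f]+\lambda B^2/2+\Delta_S$ for every $f\in\mathcal H$. □

REMARKS:

1. If $0\le V\le M$ on $\mathcal H$, Hoeffding's inequality at $f^*$ gives $|I[f_S]-I_S[f_S]|\le\Delta_S+M\sqrt{t/(2n)}$ with probability at least $1-2e^{-t}$. So the same improvement holds for generalization in the sense of [14].
2. An $\varepsilon$-minimizer of $J_S$ lies within $\sqrt{2\varepsilon/\lambda}$ of $f_S$. Theorem 3.3 holds for it with the extra term $L\sqrt{2\varepsilon/\lambda}$.
3. The sub-Gaussian conclusion needs a bounded hypothesis space. For $D=\infty$, Theorem 3.2 gives $\Delta_S\le CL^2t/(\lambda n)$. This is the form of bound in [13] without its factor $\log n$. In view of [15], we do not claim that case as new.

## 4 Lower bounds and consistency

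In this section $\mathcal H$ is the unit ball of $\ell_2$, $L=1$, and $f_S$ is the Tikhonov solution.

### 4.1 Overfitting at the scale of cluster stability

**Theorem 4.1** *Let $n\ge8$, $1\le k\le n$ and $\lambda>0$. There is a convex 1-Lipschitz problem, with finite $Z$, such that*
$$\mathbb P_S\Big\{I[f_S]-\inf_{\mathcal H}I\ \ge\ \frac1{40}\min\Big\{1,\frac{\sqrt k}{120\,\lambda n}\Big\}\Big\}\ \ge\ \frac12\,n^{-3(k-1)} .$$

The case $k=1$ shows that the classical order $1/(\lambda n)$ is attained, with probability at least $1/2$, for every $\lambda\ge1/n$.

As in [17], the loss measures the norm of a set of coordinates selected by the example. As in [10, 6], there are hypotheses that memorize the training set. The difficulty is that the regularizer prefers averages of such hypotheses, and averages tend to generalize. The next lemma makes every form of averaging costly on the training set.

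**Lemma 4.1** *Let $Z$ be a finite set and $1\le k\le n\le|Z|$. In a finite-dimensional Hilbert space there are orthogonal projections $P_z$, for $z\in Z$, and vectors $\phi_T$ of norm at most 1, indexed by the $n$-element sets $T\subset Z$, with the following properties.*

*(i) $\langle\phi_T,\phi_{T'}\rangle\ge0$ for all $T,T'$.*

*(ii) $\|P_z\phi_T\|=q\,\mathbf 1_{z\notin T}$, where $q$ does not depend on $z$ or $T$.*

*(iii) Let $\pi$ be a distribution supported on $T$ and on sets $T'$ with $|T\setminus T'|\ge k$. Then*
$$\sum_{z\in T}\Big\|P_z\sum_{T'}\pi(T')\phi_{T'}\Big\|\ \ge\ \frac{\sqrt k}{20}\,\big(1-\pi(T)\big).$$

PROOF: First fix $0<\rho\le1/2$. Let $e_0,e_1$ be the standard basis of $\mathbb R^2$. In $(\mathbb R^2)^{\otimes Z}$, let $\phi^\rho_T$ be the product vector with factor $e_0$ at the points of $T$ and factor $\sqrt{1-\rho}\,e_0+\sqrt\rho\,e_1$ elsewhere.

Let $P_z^\rho$ be the projection onto the tensors with factor $e_1$ at $z$. For $z\in T$, let $\psi^\rho_{T,z}$ be $\phi^\rho_T$ with its factor at $z$ replaced by $e_1$. If $|T\setminus T'|=j$, then
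$$\langle\psi^\rho_{T,z},\phi^\rho_{T'}\rangle=\mathbf 1_{z\notin T'}\,\sqrt\rho\,(1-\rho)^{j-1/2}.\tag{8}$$

Now combine scales. For each integer $i\ge0$ with $2^ik\le n$, put
$$\rho_i=\frac1{2^{i+1}k},\qquad a_i=\big((1-2^{-1/2})\,2^{-i/2}\big)^{1/2},$$
so that $\sum_ia_i^2\le1$. Define
$$\phi_T=\bigoplus_ia_i\phi_T^{\rho_i},\qquad\psi_{T,z}=\bigoplus_ia_i\psi_{T,z}^{\rho_i},\qquad P_z=\bigoplus_iP_z^{\rho_i}.$$
Properties (i) and (ii) hold, with $q^2=\sum_ia_i^2\rho_i$.

Suppose $j=|T\setminus T'|\ge k$, and choose $i$ with $2^ik\le j<2^{i+1}k$. Then $(1-\rho_i)^j\ge4^{-\rho_ij}\ge1/4$. All the terms (8) are nonnegative, so keeping only this scale gives
$$\sum_{z\in T}\langle\psi_{T,z},\phi_{T'}\rangle\ge\frac{a_i^2\,j\sqrt{\rho_i}}4\ge\frac{1-2^{-1/2}}{4\sqrt2}\,\sqrt k\ge\frac{\sqrt k}{20}.$$
For $T'=T$ the sum is zero. The vector $\psi_{T,z}$ has norm at most 1 and lies in the range of $P_z$, so $\|P_zw\|\ge\langle\psi_{T,z},w\rangle$ for all $w$. Property (iii) follows by linearity. □

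PROOF OF THEOREM 4.1: Let $\mu$ be uniform on a set $Z$ of $n^2$ points.

*The code.* Start from two disjoint $n$-element subsets of $Z$. Extend them to a maximal family $\mathcal C$ of $n$-element subsets in which distinct members satisfy $|T\setminus T'|\ge k$.

By maximality, every $n$-element set is obtained from a member of $\mathcal C$ by deleting $k-1$ points and then adding $k-1$ points. Each member produces at most $n^{3(k-1)}$ sets in this way. So $\mathcal C$ contains at least a fraction $n^{-3(k-1)}$ of all $n$-element sets.

The training points are distinct with probability at least $1/2$. Hence they form a member $T$ of $\mathcal C$ with probability at least $\frac12n^{-3(k-1)}$. We work on this event.

*The loss.* Take the direct sum of $\mathbb R^{\mathcal C}$, with orthonormal basis $(e_{T'})_{T'\in\mathcal C}$, and the space of Lemma 4.1. Regard it as a subspace of $\ell_2$, and extend each $P_z$ by zero. Let $\Pi_z$ be the orthogonal projection onto the span of $\{e_{T'}:z\notin T'\}$. Put
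$$\theta=\min\Big\{1,\frac{\sqrt k}{120\,\lambda n}\Big\},\qquad x_{T'}=\frac\theta{\sqrt2}\,(e_{T'}\oplus\phi_{T'}),\qquad K=\mathrm{conv}\{x_{T'}:T'\in\mathcal C\}.$$
Then $\|x_{T'}\|\le\theta$ and $K\subset\mathcal H$. Define
$$N_z(f)=\|\Pi_zf\|+\|P_zf\|,\qquad V(f,z)=\tfrac14N_z(f)+\tfrac12\,\mathrm{dist}(f,K).$$
The two projections have orthogonal ranges, so $N_z$ is $\sqrt2$-Lipschitz. Thus $V$ is convex and 1-Lipschitz.

*The solution is $x_T$.* We have $V(x_T,z)=0$ for $z\in T$. Given $f\in\mathcal H$, let $y=\sum_{T'}\pi(T')x_{T'}$ be its nearest point in $K$, and put $r=\|f-y\|$. By (iii),
$$I_S[f]\ge\Big(\frac12-\frac{\sqrt2}4\Big)r+\frac1{4n}\sum_{z\in T}N_z(y)\ge\frac r{10}+\frac{\theta\sqrt k}{120\,n}\big(1-\pi(T)\big).$$
By (i),
$$\frac\lambda2\big(\|f\|^2-\|x_T\|^2\big)\ge\lambda\langle x_T,f-x_T\rangle\ge-\lambda\theta r-\lambda\theta^2\big(1-\pi(T)\big).$$
Since $\lambda\theta\le\sqrt k/(120n)\le1/120$, adding the two inequalities gives $J_S[f]\ge J_S[x_T]$. So $f_S=x_T$.

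*The excess risk.* By (ii), $\mathbb E_z\|P_zx_{T'}\|$ has the same value $q'$ for all $T'\in\mathcal C$. Hence
$$I[x_T]=\frac{\theta}{4\sqrt2}\Big(1-\frac1n\Big)+\frac{q'}4 .$$
Let $y_0$ be the midpoint of two distinct points $x_{T'}$ and $x_{T''}$. Then $\|\Pi_zy_0\|\le\theta/2$, and convexity gives $I[y_0]\le\theta/8+q'/4$. For $n\ge8$,
$$I[x_T]-I[y_0]\ge\frac{\theta}{4\sqrt2}\Big(\frac78-\frac1{\sqrt2}\Big)\ge\frac\theta{40}.\qquad\square$$

### 4.2 The worst-case tail

Let $\varepsilon^*(n,\lambda,\delta)$ be the supremum of those $\varepsilon$ for which some convex 1-Lipschitz problem has excess risk at least $\varepsilon$ with probability at least $\delta$.

**Theorem 4.2** *Let $n\ge8$, $\lambda>0$ and $0<\delta\le1/16$. Put $t=\ln(1/\delta)$, $\kappa=1/(\lambda\sqrt n)$ and*
$$\Gamma(x)=\min\Big\{1,\ \lambda+\sqrt{\frac tn}+\frac1{\lambda n}\sqrt{1+\frac tx}\Big\}.$$
*Then*
$$c\,\Gamma(\ln n)\ \le\ \varepsilon^*(n,\lambda,\delta)\ \le\ C\,\Gamma\big(\ln(e+\kappa)\big).$$
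*The two sides differ by at most an absolute constant factor if $\lambda\ge n^{-1/2}$. They differ by a factor $O(\eta^{-1/2})$ if $\lambda\le n^{-1/2-\eta}$ with $0<\eta\le1$, and by a factor $O(\sqrt{\ln n})$ in all cases.*

PROOF: The upper bound follows from Theorem 3.3, applied with $\delta/2$, and the fact that the excess risk never exceeds 2. For the lower bound we treat the three terms separately. Let $w$ be a unit vector.

*The term $\lambda$.* Take $V(f,z)=-a\langle w,f\rangle$ with $a=\min(1,\lambda/2)$. Then $f_S=(a/\lambda)w$, and the excess risk is $a(1-a/\lambda)\ge a/2$.

*The term $\sqrt{t/n}$.* Take $V(f,z)=z\langle w,f\rangle$, where $z=\pm1$ has mean $-a$ and $a=\min\{1/2,\sqrt{t/(4n)}\}$. If $\sum_iz_i\ge0$, then $\langle w,f_S\rangle\le0$ and the excess risk is at least $a$.

Under unbiased signs this event has probability at least $1/2$. The relative entropy of $n$ unbiased signs with respect to $\mu^n$ is $-\frac n2\ln(1-a^2)\le na^2\le t/4$. By (3), the event has probability at least $\frac14e^{-t/2}\ge\delta$ under $\mu^n$.

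*The last term.* Put $k=1+\lfloor(t-\ln2)/(3\ln n)\rfloor$. If $k>n$, then $t\ge n$, and the previous example already gives a constant lower bound. Otherwise apply Theorem 4.1. The probability there is at least $\delta$, and $k\ge c(1+t/\ln n)$.

It remains to compare the two sides. If $\lambda\ge n^{-1/2}$, the last term of $\Gamma$ is $O(\sqrt{t/n})$ on both sides. If $\lambda\le n^{-1/2-\eta}$, then $\ln(e+\kappa)\ge\eta\ln n$. In all cases $\ln(e+\kappa)\ge1$. □

### 4.3 Weak consistency is necessary and sufficient for strong consistency

**Theorem 4.3** *Consider Tikhonov regularization on the unit ball of $\ell_2$, with convex 1-Lipschitz losses and an arbitrary deterministic sequence $\lambda_n>0$. The following are equivalent:*

*a) $\lambda_n\to0$ and $n\lambda_n\to\infty$;*

*b) the algorithm is weakly universally consistent;*

*c) the algorithm is strongly universally consistent;*

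*d) for all $\varepsilon>0$ and $A>0$, $\ \sup_{\rm problems}\mathbb P\{\mathcal E_n>\varepsilon\}=O(n^{-A})$.*

PROOF: A union bound over $m\ge n$, with $A=2$, shows that (d) implies (c). Clearly (c) implies (b).

Assume (b). The first example in the proof of Theorem 4.2 forces $\lambda_n\to0$. Theorem 4.1 with $k=1$ forces $n\lambda_n\to\infty$. This gives (a).

Assume (a), and apply Theorem 3.3 with $\delta=n^{-A}$. The first two terms of the bound tend to zero. If $\lambda_n>n^{-3/4}$, the last term is $O(n^{-1/4}\sqrt{(1+A)\ln n})$. If $\lambda_n\le n^{-3/4}$, then $\ln(e+\kappa)\ge\frac14\ln n$, and the last term is $O(\sqrt{1+A}/(n\lambda_n))$. So the bound tends to zero, uniformly over problems. This gives (d). □

REMARK: The denominator $\ln(e+\kappa)$ is essential in this proof. A sub-Gaussian bound without it would require $n\lambda_n/\sqrt{\ln n}\to\infty$.

## 5 Discussion

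The results can be read from two points of view.

- (*A*) For the theory of stability, they show that a single leave-one-out constant does not determine the tails of regularization. The constant $L^2/(\lambda n)$ is the correct one at fixed confidence, by Theorem 4.1. The stronger tail bound comes from deletions of many points at once, and from the fact that the $\sqrt k$ law persists inside rare events.
- (*B*) For the theory of regularization, they show that on a Hilbert ball the parameter need not be chosen with a confidence level in mind. Any sequence $\lambda_n$ that is weakly universally consistent for convex Lipschitz losses has a failure probability that decays faster than every power of $n$.

Some questions remain open.

1. For $\lambda$ slightly below $n^{-1/2}$, the bounds of Theorem 4.2 can differ by an unbounded factor, which is at most of order $\sqrt{\ln n}$. We do not know the exact tail there.
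2. Lemma 3.1 uses the Hilbert structure, while Proposition 3.1 holds in any normed space. We do not know whether regularizers that are strongly convex in other norms are cluster stable.
3. The problems in Theorem 4.1 depend on $n$, and their dimension is at least exponential in $n$. It would be interesting to know whether the same lower bound holds in polynomial dimension.
4. The question in [14] about optimal rates from stability was posed for unregularized ERM on classes such as VC classes. We have answered its counterpart for Tikhonov regularization with convex Lipschitz losses. Proposition 3.1 applies to every cluster stable map, so it is natural to ask which other algorithms have this property.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[2] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. In *STOC*, 2022.

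[3] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

[4] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[5] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

[6] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

[7] D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In *AISTATS*, 2024.

[8] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

[9] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176:737–755, 2020.

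[10] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *NeurIPS*, 2016.

[11] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *COLT*, 2019.

[12] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34:13–18, 1980.

[13] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In *NeurIPS*, 2021.

[14] S. Mukherjee, P. Niyogi, T. Poggio, and R. Rifkin. Statistical learning: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. MIT AI Memo 2002-024, revised December 2003.

[15] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

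[16] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

[17] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In *COLT*, 2009.

[18] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[19] J. A. Soloff, R. F. Barber, and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.

[20] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.
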